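\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf An elementary proof of the oracle inequalities for sparse-penalized deep learning under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
Kengne and Wade stated two oracle inequalities for sparse-penalized deep neural networks, one under subexponential and one under exponential strong mixing.
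We derive both from one short argument, with the same leading constant, remainders and tuning parameters.
It uses no peeling and no tail integration, and it quotes no concentration inequality or covering number bound.
The dependence is handled by a halving recursion, in which the position of the deleted blocks is averaged out by convexity.
The original statements leave out two conditions on which their proof relies: a restriction on the inputs and a variance bound.
We show by counterexamples that the statements are false without them.
A first moment of the input suffices, and the subexponential inequality needs no variance bound when the mixing exponent is at most one.

\section{Introduction}

Sparse deep neural networks (DNN) estimate compositions of H\"older functions at nearly the minimax rate \cite{SH}.
A penalty can select the sparsity level from the data, as shown in \cite{OK} for independent observations and in \cite{KFK} for least squares regression under $\beta$-mixing.
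Kengne and Wade \cite{KW} treat Lipschitz losses under strong mixing.
Their upper bounds all rest on an oracle inequality, given in two versions (Theorems 4.1 and 4.2 of \cite{KW}), which is the subject of this paper.

\medskip

Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary process in $\cX\times\cY\subset\R^d\times\R$, observed at times $1,\dots,n$.
Given a loss $\ell:\R\times\cY\to[0,\infty)$, write $R(h)=\E[\ell(h(X_0),Y_0)]$.
Let $h^*$ minimize $R$ among measurable real functions, with $R(h^*)<\infty$.
The excess loss, the excess risk and its empirical version are
\[
g_h(x,y)=\ell(h(x),y)-\ell(h^*(x),y),\qquad \cE(h)=\E[g_h(Z_0)],\qquad \widehat\cE_n(h)=\frac1n\sum_{i=1}^n g_h(Z_i).
\]
For the class $\cH_n$ of networks described in Section \ref{s:dnn}, the sparse-penalized DNN (SPDNN) estimator is any measurable choice of
\begin{equation}\label{est}
\widehat h_n\in\argmin_{h\in\cH_n}\big[\widehat\cE_n(h)+J_n(h)\big],\qquad J_n(h)=\sum_j\pi_n\big(|\theta_j(h)|\big).
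\end{equation}
Here $\theta(h)$ is the parameter vector of $h$, and $\pi_n$ is non-decreasing, vanishes at $0$ and equals $\lambda_n>0$ on $(\tau_n,\infty)$, with $\tau_n>0$.
The unknown $h^*$ enters the criterion only through an additive constant.

\medskip

The proof in \cite{KW} splits $\cH_n$ into dyadic shells according to the penalty.
On each shell it combines a uniform ratio-type deviation inequality, as in \cite{XC}, with a covering number bound from \cite{KFK}.
It then sums over the shells and integrates the tail over three ranges.
The deviation inequality depends in turn on the Bernstein inequality of \cite{MM} in the subexponential case, and on that of \cite{MPR} in the exponential case.
The later works \cite{KW2,KO} take a Bernstein-type inequality as an assumption.
The PAC-Bayes analysis of \cite{AK} concerns a Gibbs estimator for Markov chains, and also starts from such an inequality.

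\medskip

Our contributions are the following.
\begin{enumerate}
\item \textbf{One self-contained proof of both inequalities.}
We bound a single exponential moment (Lemma \ref{l:exp}), round the parameters (Lemma \ref{l:net}), and bound a maximum by a sum.
The main simplification is in Lemma \ref{l:exp}.
In \cite{MPR}, a Cantor-like set is extracted from the time interval, the construction is repeated on what is left, and the resulting estimates are aggregated.
Averaging over the position of the gaps leaves nothing over, so that one recursion suffices, for every mixing exponent.
\item \textbf{A correction of the hypotheses.}
Read literally, Theorems 4.1 and 4.2 of \cite{KW} are false (Proposition \ref{p:false}).
Their proof uses a covering bound valid for bounded inputs, and a variance bound that does not follow from the stated assumptions.
We make these two conditions explicit, weaken the first to $\E\|X_0\|<\infty$, and remove the second from the subexponential inequality for exactly those mixing exponents for which this is possible.
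Nothing else in the statements is changed.
\end{enumerate}

Several ideas are borrowed.
Summing over a discretized class with weights given by the penalty is Barron's complexity regularization \cite{Ba}, brought to mixing data in \cite{MM}.
The comparison of $\cE$ with $2\widehat\cE_n$ is as in \cite{OK,KW}.
A dyadic recursion with gaps of relative size $1/\log n$ is due to \cite{MPR}, and the use of convexity to average exponential moments over subfamilies goes back to \cite{Ho}; see also \cite{Ja}.
Lemma \ref{l:net} combines the layerwise perturbation of \cite{SH}, the thresholding of \cite{OK,KFK}, and products of Frobenius norms as in \cite{NTS}.

\medskip

Sections \ref{s:ass} and \ref{s:dnn} fix the assumptions and the networks.
The results are stated in Section \ref{s:res}.
In Section \ref{s:app}, the two added conditions are verified for the applications in \cite{KW}.
The proofs are in Section \ref{s:proofs}.

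\section{Notations and assumptions}\label{s:ass}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|I|$ for the cardinality of a set.
Also, $u\wedge v=\min(u,v)$ and $u_+=\max(u,0)$.
The relation $u_n\lesssim v_n$ means $u_n\le Cv_n$ for large $n$, with $C$ independent of $n$, and $\asymp$ means that this holds in both directions.
The strong mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined by $(Z_i)_{i\le0}$ and $A'$ determined by $(Z_i)_{i\ge j}$.

\medskip

The first three assumptions are the parts of (A1)--(A3) of \cite{KW} that we need.
\begin{itemize}
\item[\textbf{(A1)}] The activation function $\sigma:\R\to\R$ is $C_\sigma$-Lipschitz.
\item[\textbf{(A2)}] For each $y\in\cY$, the function $\ell(\cdot,y)$ is $\cK_\ell$-Lipschitz.
\item[\textbf{(A3)}] For some $\overline\alpha,c,\gamma>0$ and all $j\ge1$, $\alpha(j)\le\overline\alpha\exp(-cj^\gamma)$.
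\end{itemize}
The two conditions missing from the original statements are:
\begin{itemize}
\item[\textbf{(M)}] $\E\|X_0\|<\infty$.
\item[\textbf{(V)}] There is $V>0$ such that $\Var(g_h(Z_0))\le V\cE(h)$ for all $n$ and all $h\in\cH_n$.
\end{itemize}

Condition \textbf{(M)} is weaker than compactness of $\cX$, which is assumption (A0) of \cite{KW} but is not invoked in the statement of their oracle inequalities.
Condition \textbf{(V)} is the usual Bernstein condition; see \cite{BM,AK}.
In Step 1 of the proof of \cite[Theorem 4.1]{KW}, it is inferred from the boundedness of $g_h$.
That inference would be valid for $g_h\ge0$, but an excess loss takes both signs in general.

\section{Deep neural networks}\label{s:dnn}

A network $h$ of depth $k$ is given by matrices $\Theta_1,\dots,\Theta_{k+1}$, whose last columns hold the biases, through
\begin{equation}\label{net}
x_0=(x,1),\qquad x_j=\big(\sigma(\Theta_jx_{j-1}),1\big)\quad(1\le j\le k),\qquad h(x)=\Theta_{k+1}x_k\in\R.
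\end{equation}
The function $\sigma$ acts on each coordinate.
The width is the largest number of rows among $\Theta_1,\dots,\Theta_k$, and $\theta(h)$ lists the entries of all the matrices.
A network always comes with its parameters.

Fix $F>0$.
The class $\cH_n=\cH_\sigma(L_n,N_n,B_n,F)$ consists of the networks with depth at most $L_n$, width at most $N_n$, parameters in $[-B_n,B_n]$ and $\sup_{\cX}|h|\le F$, where $L_n,N_n,B_n\ge1$.
Let $s(h)$ count the parameters of $h$ whose absolute value exceeds $\tau_n$.
The upper bounds use the penalty only through
\begin{equation}\label{pen}
J_n(h)\ge\lambda_n s(h).
\end{equation}

\section{Oracle inequalities in a general framework}\label{s:res}

\subsection{Oracle inequalities for the excess risk}

The theorem is stated for a general effective sample size $m=m_n$. Set
\[
\overline\tau_n(m)=\frac{1}{16\cK_\ell(L_n+1)((N_n+1)B_n)^{L_n+1}\,m}.
\]

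\begin{thm}\label{t:main}
Assume \textbf{(A1)}--\textbf{(A3)}, \textbf{(M)} and $\|h^*\|_\infty\le\cK$.
Let $L_n\lesssim\log n$ and $N_n,B_n\lesssim n^\nu$ for some $\nu>0$, and let
\[
\log m\asymp\log n,\qquad m\lesssim \frac{n^{\gamma\wedge1}}{(\log n)^2},\qquad \tau_n\le\overline\tau_n(m).
\]
Suppose that \textbf{(V)} holds or that $m\lesssim\sqrt n$.
There are constants $C_0,\Xi,n_0$ such that, for $n\ge n_0$ and $\lambda_n\ge C_0(\log n)^2/m$,
\begin{equation}\label{oracle}
\E\big[\cE(\widehat h_n)\big]\le2\inf_{h\in\cH_n}\big[\cE(h)+J_n(h)\big]+\frac{\Xi}{m}.
\end{equation}
\end{thm}

The constants depend on the law of the process only through $\overline\alpha,c,\gamma,\cK,V$ and $\E\|X_0\|$.
Two choices of $m$ give Theorems 4.1 and 4.2 of \cite{KW}.

\begin{cor}\label{c:KW}
Assume \textbf{(A1)}--\textbf{(A3)}, \textbf{(M)} and $\|h^*\|_\infty\le\cK$, and let $\nu_1,\nu_2>0$.
Inequality \eqref{oracle} holds for all large $n$ in each of the following cases.
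\begin{enumerate}
\item Condition \textbf{(V)} holds or $\gamma\le1$; $m=n^{(\alpha)}:=\big\lfloor n\lceil(8n/c)^{1/(\gamma+1)}\rceil^{-1}\big\rfloor$; and
\[
L_n\asymp\log m,\quad N_n\lesssim m^{\nu_1},\quad B_n\lesssim m^{\nu_2},\quad \tau_n\le\overline\tau_n(m),\quad \lambda_n\asymp(\log m)^{\nu_3}/m,\quad \nu_3>2.
\]
\item Condition \textbf{(V)} holds and $\gamma\ge1$; $m=n/(\log n)^2$; and
\[
L_n\asymp\log n,\quad N_n\lesssim n^{\nu_1},\quad B_n\lesssim n^{\nu_2},\quad \tau_n\le\overline\tau_n(n),\quad \lambda_n\asymp(\log n)^{\nu_3}/n,\quad \nu_3>4.
\]
\end{enumerate}
\end{cor}

For $\gamma<1$ and under \textbf{(V)}, Theorem \ref{t:main} gives more: it allows $m=n^\gamma/(\log n)^2$, whereas $n^{(\alpha)}\asymp n^{\gamma/(\gamma+1)}$.
The exponent $\gamma$ is the one suggested by the tail bounds of \cite{MPR2}.

\subsection{The added conditions cannot be dropped}

Independent observations satisfy \textbf{(A3)} for all $c$ and $\gamma$.
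If $h^*=0$, the zero network shows that the right-hand side of \eqref{oracle} is $\Xi/m$.

\begin{prop}\label{p:false}
Take $\sigma(u)=u_+$, $F=B_n=1$, $L_n=\lceil\log n\rceil$, $N_n=3n$, $\tau_n=\overline\tau_n(n)$ and $\pi_n(u)=\lambda_n\mathbf 1\{u>\tau_n\}$, where $\lambda_n\lesssim(\log n)^{\nu_3}/m$ for some $\nu_3$.
Let $\varepsilon>0$.
For each item below, there are a Lipschitz loss and a fixed law of i.i.d.\ observations, with $h^*=0$, that have the stated properties.
\begin{enumerate}
\item The set $\cX$ is compact, and $m\,\E[\cE(\widehat h_n)]\to\infty$ whenever $m\gtrsim n^{1/2+\varepsilon}$.
\item Condition \textbf{(V)} holds, and $m\,\E[\cE(\widehat h_n)]\to\infty$ whenever $m\gtrsim n^{\varepsilon}$.
\end{enumerate}
\end{prop}

These parameters are compatible with both cases of Corollary \ref{c:KW}.
Thus, without \textbf{(V)}, the first case is true if and only if $\gamma\le1$, and the second is false.
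With no condition on the inputs, both are false.

\section{Autoregression and classification}\label{s:app}

By \textbf{(A2)}, $\Var(g_h(Z_0))\le\cK_\ell^2\,\E[(h-h^*)^2(X_0)]$.
Suppose that the conditional risk $u\mapsto\E[\ell(u,Y_0)\mid X_0=x]$ has derivative zero at $h^*(x)$, and second derivative at least $c_0>0$ for $|u|\le\max(F,\cK)$.
Taylor's formula then gives \textbf{(V)} with $V=2\cK_\ell^2/c_0$.

\subsection{Nonparametric autoregression}

Let $Y_t=h^*(X_t)+\xi_t$, with $X_t=(Y_{t-1},\dots,Y_{t-d})$, $\|h^*\|_\infty\le\cK$ and standard Gaussian or Laplace innovations.
Then \textbf{(M)} holds.
The Huber loss with parameter $\delta$ equals $(u-y)^2/2$ if $|u-y|\le\delta$, and $\delta|u-y|-\delta^2/2$ otherwise.
Its conditional risk is symmetric about $h^*(x)$.
The second derivative is $P(|h^*(x)+\xi_0-u|\le\delta)$, which is bounded away from zero for bounded $u$.
So \textbf{(V)} holds for every $\delta>0$.

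\subsection{Binary classification with the logistic loss}

Let $\cX$ be compact, $\cY=\{-1,1\}$ and $\ell(u,y)=\log(1+e^{-uy})$, and suppose that the log-odds function $h^*$ is bounded by $\cK$.
The conditional risk is minimal at $h^*(x)$ and has second derivative $e^u/(1+e^u)^2$.
Again \textbf{(M)} and \textbf{(V)} hold.

\section{Proofs of the main results}\label{s:proofs}

We begin with two lemmas, under the hypotheses of Theorem \ref{t:main} and for $n$ large.
Mixing enters only through the following classical inequality \cite{Ib}.
If $\xi\in[0,u]$ is a function of $(Z_i)_{i\le l}$ and $\zeta\in[0,v]$ is a function of $(Z_i)_{i\ge l+j}$, then
\begin{equation}\label{cov}
\Cov(\xi,\zeta)=\int_0^u\!\!\int_0^v\big[P(\xi>x,\zeta>y)-P(\xi>x)P(\zeta>y)\big]\,dy\,dx\le uv\,\alpha(j).
\end{equation}
Put $D(h)=\cE(h)-2\widehat\cE_n(h)$.

\begin{lem}\label{l:exp}
There is a constant $a>0$ such that $\E\big[e^{amD(h)}\big]\le e^{\overline\alpha+a}$ for every $h\in\cH_n$.
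\end{lem}

\begin{proof}
Write $g=g_h$, $\mu=\cE(h)\ge0$ and $M=\cK_\ell(F+\cK)$, so that $|g|\le M$. Set
\[
r=\lceil\log_2n\rceil,\qquad q=\big\lceil(2r+2)\,n^{1-(\gamma\wedge1)}/c\big\rceil,\qquad b=rq\lesssim n/m.
\]
Since $j^\gamma\ge j\,n^{(\gamma\wedge1)-1}$ for $1\le j\le n$, assumption \textbf{(A3)} gives
\begin{equation}\label{mix}
\alpha(2^kq)\le\overline\alpha\exp\big(-2^k(2r+2)\big)\qquad\text{whenever }2^kq\le n.
\end{equation}
With $t=4am/n$, define $S_I=t\sum_{i\in I}\big(\mu-2g(Z_i)-1/m\big)$ for $I\subset\{1,\dots,n\}$.
The claim is that $\E\exp(S_{\{1,\dots,n\}}/4)\le e^{\overline\alpha}$.

\medskip\noindent\textbf{Step 1: Short sets.}
Let $|I|\le b$ and $W=\sum_{i\in I}(\mu-g(Z_i))$.
Under \textbf{(V)}, the Cauchy--Schwarz inequality gives $\E W^2\le|I|\,bV\mu$.
If instead $m\lesssim\sqrt n$, then \eqref{cov}, applied to the variables $g(Z_i)+M$, gives
$\E W^2\le4M^2|I|\,(1+2\sum_{j\ge1}\alpha(j))\lesssim|I|\,n/m^2$.
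In both cases, for a constant $C$,
\[
\E W^2\le C\,|I|\,\frac nm\Big(\mu+\frac1m\Big).
\]
Fix $a$ so small that $16aC\le1$ and $4Mtb\le1$.
Then $|2tW|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$, so
\[
\E e^{2tW}\le1+4t^2\,\E W^2\le\exp\big(t|I|(\mu+1/m)\big).
\]
This says that $\E e^{S_I}\le1$.
The choice of $a$ also gives $S_I\le|I|/b$ for sets $I$ of any size.

\medskip\noindent\textbf{Step 2: Doubling the length.}
Let $\omega_k=(1-1/r)^k$.
Let $\Phi_k$ be the maximum of $\E e^{\omega_kS_I}$ over the sets $I\subset\{1,\dots,n\}$ that lie within $2^kb$ consecutive integers.
The empty set shows that $\Phi_k\ge1$, and Step 1 shows that $\Phi_0=1$.

Suppose that $2^kb<n$, and let $I$ lie in an interval of $2^{k+1}b$ integers.
Cut this interval into consecutive blocks $Q_1,\dots,Q_{2r}$ of length $2^kq$, and put $I_j=I\setminus(Q_j\cup Q_{j+r})$ for $1\le j\le r$.
Each point of $I$ belongs to exactly $r-1$ of these sets.
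By convexity,
\[
\exp(\omega_{k+1}S_I)=\exp\Big(\frac1r\sum_{j=1}^r\omega_kS_{I_j}\Big)\le\frac1r\sum_{j=1}^r\exp(\omega_kS_{I_j}).
\]
The two deleted blocks split $I_j$ into three pieces, possibly empty, each within $2^kb$ consecutive integers.
So $\exp(\omega_kS_{I_j})$ is a product of three factors of mean at most $\Phi_k$, whose upper bounds multiply to at most $e^{|I|/b}\le\exp(2^{k+1})$.
Two applications of \eqref{cov}, followed by \eqref{mix}, give
\[
\Phi_{k+1}\le\Phi_k^3+2\alpha(2^kq)\exp(2^{k+1})\le\Phi_k^3+2\overline\alpha\,3^{-r}.
\]
As $\Phi_k\ge1$, we get $\log\Phi_{k+1}\le3\log\Phi_k+2\overline\alpha\,3^{-r}$.
By induction, $\log\Phi_k\le(3^k-1)3^{-r}\overline\alpha$ up to the first $k$ with $2^kb\ge n$.
This $k$ is at most $r$, so $\Phi_k\le e^{\overline\alpha}$ and $\omega_k\ge(1-1/r)^r\ge1/4$.
Jensen's inequality yields $\E\exp(S_{\{1,\dots,n\}}/4)\le\Phi_k^{1/(4\omega_k)}\le e^{\overline\alpha}$.
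\end{proof}

\begin{lem}\label{l:net}
There are a constant $C_1$ and sets $\cN_s\subset\{h\in\cH_n:s(h)=s\}$, $s\ge0$, with $|\cN_s|\le\exp(C_1s(\log n)^2)$, such that each $h\in\cH_n$ has some $f\in\cN_{s(h)}$ satisfying
\[
|h(x)-f(x)|\le C_1(1+\|x\|)/m\qquad\text{for all }x.
\]
\end{lem}

\begin{proof}
We drop the index $n$ and replace $L,N$ by their integer parts, which preserves the hypotheses.
After adding neurons with zero weights, all hidden layers have width $N$.
Each matrix has at most $d(N+1)^2$ entries, and $\theta=\theta(h)$ has at most $p=d(L+1)(N+1)^2$.

\medskip\noindent\textbf{Step 1: Perturbation.}
Put $\rho=1+|\sigma(0)|+\|x\|$.
We claim that shrinking each parameter towards zero by at most $\eta$ changes $h(x)$ by at most
\begin{equation}\label{pert}
\sqrt d\,\rho\,\eta\,(L+1)(N+1)\big(\sqrt N+C_\sigma\|\theta\|/\sqrt L\big)^L.
\end{equation}
Let $w_j=\sqrt N+C_\sigma\|\Theta_j\|\ge1$.
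In \eqref{net} we have $\|x_0\|\le\rho$ and $\|x_j\|\le C_\sigma\|\Theta_j\|\|x_{j-1}\|+\sqrt N\rho$.
Hence $\|x_j\|\le\rho\,w_1\cdots w_j$, and this remains true after any shrinking.
Modify the matrices one at a time.
The change of $\Theta_j$ has norm at most $\sqrt d(N+1)\eta$, so it moves the output by at most $\sqrt d(N+1)\eta\,\rho\prod_{i\ne j}w_i$.
Complete this product to $L$ factors with copies of $\sqrt N$.
The arithmetic--geometric mean and Cauchy--Schwarz inequalities bound it by the last factor in \eqref{pert}.
Summing over $j$ proves the claim.

\medskip\noindent\textbf{Step 2: Rounding.}
Let $s=s(h)$.
If $C_\sigma\|\theta\|/\sqrt L\le(N+1)B/2$, set to zero all parameters of absolute value at most $\tau$.
Since $\sqrt N\le(N+1)B/2$ and $\tau\le\overline\tau_n(m)$, the error \eqref{pert} is at most $\sqrt d\rho/(16\cK_\ell m)$.
Otherwise leave $\theta$ unchanged; in this case
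\[
\frac{p}{8dC_\sigma^2}\le\frac{\|\theta\|^2}{B^2}\le s+p\tau^2,
\]
and $\tau\to0$ gives $p\le\kappa s$ with $\kappa=\lceil16dC_\sigma^2\rceil$.
Either way, at most $\kappa s$ nonzero parameters remain.

Round them towards zero to multiples of $\eta=\exp(-C(\log n)^2)$.
As $\|\theta\|\le B\sqrt p$ grows polynomially and $L\lesssim\log n$, the error \eqref{pert} is at most $\rho/m$ for a large enough constant $C$.
For $s=0$, the result is the zero function.
For $s\ge1$, it is determined by the depth and a list of $\kappa s$ positions and values, so the number of possible results is at most
\[
(L+1)\big(p(2B/\eta+1)\big)^{\kappa s}\le\exp\big(C_1s(\log n)^2\big).
\]
For each function obtained in this way, put in $\cN_s$ one network $f\in\cH_n$ with $s(f)=s$ that produces it.
The triangle inequality concludes the proof, after enlarging $C_1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

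Let $\beta=C_1(\log n)^2+\log2$, and consider the finite maximum
\[
T=\max_{s\ge0,\ f\in\cN_s}\big[amD(f)-\beta s\big].
\]
Jensen's inequality and the two lemmas give
\begin{equation}\label{max}
e^{\E T}\le\sum_{s\ge0}\sum_{f\in\cN_s}e^{-\beta s}\,\E\big[e^{amD(f)}\big]\le e^{\overline\alpha+a}\sum_{s\ge0}2^{-s}=2e^{\overline\alpha+a}.
\end{equation}
Take $C_0=(C_1+1)/(2a)$, so that $\beta s(h)/(am)\le2J_n(h)$ by \eqref{pen}.
For $h$ and $f$ as in Lemma \ref{l:net}, assumption \textbf{(A2)} gives $D(h)\le D(f)+\Gamma/m$, where
$\Gamma=C_1\cK_\ell\big(3+\E\|X_0\|+\frac2n\sum_{i=1}^n\|X_i\|\big)$.
Therefore, simultaneously for all $h\in\cH_n$,
\[
\cE(h)\le2\big[\widehat\cE_n(h)+J_n(h)\big]+\frac{T/a+\Gamma}{m}.
\]
Apply this to $\widehat h_n$.
By \eqref{est}, the bracket is then at most its value at any fixed $h\in\cH_n$, whose expectation is $\cE(h)+J_n(h)$.
Taking expectations and using \eqref{max}, we obtain \eqref{oracle} with
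$\Xi=(\overline\alpha+a+\log2)/a+3C_1\cK_\ell(1+\E\|X_0\|)$. \qed

\subsection{Proof of Corollary \ref{c:KW}}

In the first case $m\asymp n^{\gamma/(\gamma+1)}$.
This exponent is smaller than $\gamma\wedge1$, and it is at most $1/2$ when $\gamma\le1$.
In the second case $\overline\tau_n(n)\le\overline\tau_n(m)$.
In both cases $m\lambda_n/(\log n)^2\to\infty$, so Theorem \ref{t:main} applies. \qed

\subsection{Proof of Proposition \ref{p:false}}

In both examples $\cY=\R$.

\medskip\noindent\textbf{Item 1.}
We use the slow convergence of a sample median at a zero of the density, a classical effect; see \cite{Kn}.
Fix an integer $k>1/(2\varepsilon)$.
Let $\cX=[0,1]$, $X_t=0$ and $\ell(u,y)=|u-y|$, and let $Y_t$ have density $k|y|^{k-1}/2$ on $[-1,1]$.
Then $h^*=0$, and $\cE(h)=|h(0)|^{k+1}/(k+1)$ on $\cH_n$.

Put $u_n=n^{-1/(2k)}$, so that $P(Y_0>u_n)=1/2-1/(2\sqrt n)$.
By the central limit theorem, the probability that at least $n/2+\sqrt n$ of the $Y_i$ exceed $u_n$ has a positive limit.
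On this event, $u\mapsto n^{-1}\sum_i|u-Y_i|$ has slope at most $-2/\sqrt n$ on $(-\infty,u_n)$.
So the empirical risk of a network with $h(0)\le u_n/2$ exceeds that of the constant $u_n$ by at least $u_n/\sqrt n$, which is larger than $\lambda_n$ for large $n$.
The constant $u_n$ is a network with one nonzero parameter, and its penalty is at most $\lambda_n$.
Hence $\widehat h_n(0)>u_n/2$ on this event, and
$\E[\cE(\widehat h_n)]\gtrsim u_n^{k+1}=n^{-1/2-1/(2k)}$, which proves the claim.

\medskip\noindent\textbf{Item 2.}
Let $\cX$ consist of the points $v_j=2^j(1,j)\in\R^2$, $j\ge1$, with $P(X_0=v_j)$ proportional to $j^{-1-\varepsilon}$.
Let $Y_0$ be a uniform random sign independent of $X_0$, and take the Huber loss with $\delta=2$.
Then $h^*=0$.
For $h\in\cH_n$ we have $g_h(Z_0)=h(X_0)^2/2-h(X_0)Y_0$.
Thus $\cE(h)=\E[h(X_0)^2]/2$, and \textbf{(V)} holds with $V=5/2$.

For $|y|\le1$, the function
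\[
(u,w)\mapsto y\,2^{-j}\big[(w-(j-1)u)_+-2(w-ju)_++(w-(j+1)u)_+\big]
\]
equals $y$ at $v_j$ and vanishes on the rest of $\cX$.
It is computed by three neurons with parameters bounded by $(j+1)2^{-j/2}$.
Since $\log(1/\tau_n)\lesssim(\log n)^2$, this bound is below $\tau_n$ when $j>(\log n)^3$ and $n$ is large.

Let $n_j$ be the number of observations at $v_j$, and $\overline Y_j$ their mean response, taken to be $0$ if $n_j=0$.
Adding at most $n$ of the functions above, we get a network in $\cH_n$ with zero penalty, whose value at $v_j$ is $\overline Y_j$ for $j>(\log n)^3$ and $0$ otherwise.
Comparing $\widehat h_n$ with this network in \eqref{est} gives
\[
\E\sum_jn_j\big(\widehat h_n(v_j)-\overline Y_j\big)^2\le\E\sum_{j\le(\log n)^3}n_j\overline Y_j^2\le(\log n)^3.
\]
Let $l=n^{1/(1+\varepsilon)}$.
For $l\le j\le2l$ we have $P(X_0=v_j)\asymp1/n$, and so $P(n_j=1)\gtrsim1$.
When $n_j=1$,
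\[
1=\overline Y_j^2\le2\,\widehat h_n(v_j)^2+2\big(\widehat h_n(v_j)-\overline Y_j\big)^2.
\]
Summing over these $j$ gives $\E\sum_{l\le j\le2l}\widehat h_n(v_j)^2\gtrsim l$.
Hence $\E[\cE(\widehat h_n)]\gtrsim l/n=n^{-\varepsilon/(1+\varepsilon)}$, which proves the claim. \qed

\begin{thebibliography}{99}

\bibitem{AK} P. Alquier and W. Kengne. Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv:2410.21702.

\bibitem{Ba} A. R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, Kluwer (1991), 561--576.

\bibitem{BM} P. L. Bartlett and S. Mendelson. Empirical minimization. \emph{Probab. Theory Related Fields} 135 (2006), 311--334.

\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

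\bibitem{Ib} I. A. Ibragimov. Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7 (1962), 349--382.

\bibitem{Ja} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24 (2004), 234--248.

\bibitem{KO} W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309.

\bibitem{KW} W. Kengne and M. Wade. Deep learning from strongly mixing observations: Sparse-penalized regularization and minimax optimality. arXiv:2406.08321.

\bibitem{KW2} W. Kengne and M. Wade. A general framework for deep learning. arXiv:2512.23425.

\bibitem{Kn} K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26 (1998), 755--770.

\bibitem{KFK} D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31 (2025). arXiv:2207.02546.

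\bibitem{MPR} F. Merlev\`ede, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections (2009). arXiv:1202.4777.

\bibitem{MPR2} F. Merlev\`ede, M. Peligrad and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151 (2011), 435--474.

\bibitem{MM} D. S. Modha and E. Masry. Minimum complexity regression estimation with weakly dependent observations. \emph{IEEE Trans. Inform. Theory} 42 (1996), 2133--2145.

\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. In \emph{Conference on Learning Theory} (2015).

\bibitem{OK} I. Ohn and Y. Kim. Nonconvex sparse regularization for deep neural networks and its optimality. \emph{Neural Comput.} 34 (2022), 476--517.

\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48 (2020), 1875--1897.

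\bibitem{XC} Y.-L. Xu and D.-R. Chen. Learning rates of regularized regression for exponentially strongly mixing sequence. \emph{J. Statist. Plann. Inference} 138 (2008), 2180--2189.

\end{thebibliography}

\end{document}
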